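# DBSCAN Beyond the Euclidean Norm: Halving the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DBSCAN can be run with any distance, but its fastest exact algorithms rely on the algebra of the Euclidean norm. Under other curved norms, such as $\ell_3$ or $\ell_4$, the best known running time on $n$ points in $\mathbb{R}^d$ is roughly $n^{2-2/(d+1)}$. In 3D this is $n^{3/2}$, whereas the Euclidean problem was recently solved in near-linear time.

We show that the dimension in this bound can be halved. Let $d\ge3$ and
$$e_d=2-\frac{d-2}{\lfloor d^2/4\rfloor-1}.$$
Consider any $\ell_p$ norm with $1<p<\infty$, or any smooth norm of positive curvature. We solve $\rho$-approximate DBSCAN by a Monte Carlo algorithm in $O(n^{e_d+\delta}\rho^{-\delta})$ expected time, for every constant $\delta>0$. If the norm is semi-algebraic over $\mathbb{Q}$ and the coordinates are polynomially bounded integers, then *exact* DBSCAN, bichromatic closest pair and minimum spanning tree take $O(n^{e_d+\delta})$ expected time. This is almost linear in 3D. For even $d$, the exponent cannot be lowered for all smooth norms without beating the classical exponent of Hopcroft's problem in dimension $d/2$.

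**Keywords:** DBSCAN, Norms, Bichromatic Closest Pair, Range Searching

## 1. INTRODUCTION

DBSCAN [11] groups a set of points using a radius $\epsilon$, a constant $MinPts$, and a distance function. Points with at least $MinPts$ points within distance $\epsilon$ are dense, and dense points within distance $\epsilon$ of each other share a cluster.

Gan and Tao [13] isolated the expensive step: given red and blue points, decide whether some red-blue pair is within distance $\epsilon$. This is *unit-spherical emptiness checking* (USEC). For the Euclidean norm, they obtained an exact algorithm with exponent $2-2/(\lceil d/2\rceil+1)$, using [2]. They also gave an $O(n/\rho^{d-1})$-time algorithm that may treat distances between $\epsilon$ and $(1+\rho)\epsilon$ either way. Cheng, Mo and Ding [9] have since solved the exact Euclidean problem in 3D in $O(n\,\mathrm{polylog}\,n)$ expected time.

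### 1.1 The Cost of Changing the Norm

Both exact algorithms use the fact that squared Euclidean distance is bilinear, apart from terms that depend on one point only. Polyhedral norms are also special, since they reduce to orthogonal range searching [12].

For other norms, the available tool has been semi-algebraic range searching [1, 4, 16], which gives exponent $2-2/(d+1)$. The recent algorithms of Agarwal, Katz and Sharir [3] for general metrics in 3D likewise have exponent $3/2$. At that price one can *count* all close pairs, so these bounds gain nothing from the fact that USEC asks for only one.

This leaves two questions:

1. Is almost-linear time in 3D a peculiarity of the Euclidean norm?
2. In higher dimensions, how hard is DBSCAN when the norm has no helpful formula?

### 1.2 Our Contributions

First, we obtain the exponent $e_d$ for all $\ell_p$ norms and all smooth norms of positive curvature. The precision enters only through a factor $\rho^{-\delta}$, so the algorithm can be made exact on integer data.

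| $d$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| semi-algebraic norms [1, 3, 4, 16] | 3/2 | 8/5 | 5/3 | 12/7 | 7/4 |
| Euclidean norm [2, 9, 13] | 1 | 4/3 | 3/2 | 3/2 | 8/5 |
| **curved norms (this paper)** | **1** | **4/3** | **7/5** | **3/2** | **17/11** |

Table 1: Exponents of $n$ for exact DBSCAN. The first two rows allow real coordinates. The last is Monte Carlo and assumes polynomially bounded integers.

Second, for every even $d$ we exhibit a smooth norm under which the problem encodes Hopcroft's problem in dimension $d/2$. The classical exponent of that problem is exactly $e_d$.

The algorithm rests on a trade-off. Suppose that no red point is inside a blue ball, and that the normals of the balls touching a typical red point span $j$ dimensions. These normals confine the nearby red points to something like a $(d-j)$-dimensional surface. By curvature, the balls touching one red point form a family with $j-1$ parameters, like a hypersurface in $\mathbb{R}^j$. The two colors thus behave as if their dimensions added up to $d$ rather than $2d$. Most of the paper makes this rigorous for finite sets with arbitrary structure at every scale.

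Related observations appear in the reduction of [9] to two crossed chains, and in the rectifiability of optimal transport plans [17]. We do not use the results of either paper.

### 1.3 Paper Organization

Section 2 collects the background. Section 3 states our theorems, proves the hardness result, and reduces DBSCAN to a problem about one polynomial inequality. Section 4 proves the main geometric lemma, and Section 5 turns it into an algorithm. Section 6 concludes.

## 2. RELATED WORK

### 2.1 Definitions

Fix $d\ge3$ and a norm $N$ on $\mathbb{R}^d$. The distance between $p$ and $q$ is $N(p-q)$.

DEFINITION 1. *The norm is* **curved** *if it is $\ell_p$ for some $1<p<\infty$, or if its unit sphere is a $C^\infty$ hypersurface with positive Gaussian curvature everywhere.*

We use a real RAM with the floor function and random choices. The norm, its derivatives of constant order, and fixed real powers can be evaluated in constant time.

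DEFINITION 2 ([11, 13]). *A point of the input $P$ is a* **core point** *if at least $MinPts$ points of $P$ are within distance $\epsilon$ of it. Join two core points when their distance is at most $\epsilon$. A* **cluster** *consists of a connected component and all the non-core points within distance $\epsilon$ of that component.*

Exact DBSCAN asks for the clusters. A legal output of **$\rho$-approximate DBSCAN** [13] is obtained if, in addition, any pairs of core points at distance at most $(1+\rho)\epsilon$ are joined.

PROBLEM 1. *The* **$\rho$-USEC problem** *takes $n$ red and blue points. The output is either a red-blue pair at distance at most $1+\rho$, or "none". The latter is legal only if no red-blue pair has distance at most $1$.*

### 2.2 The Grid Algorithm of [13]

Impose a grid whose cells have diameter $\epsilon$. Each cell is within distance $\epsilon$ of $O(1)$ others. A cell with at least $MinPts$ points contains only core points. The points of any other cell can be compared with all points in the neighboring cells. Thus $O(n)$ distance evaluations identify the core points, and the core points near each non-core point.

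It remains to decide which neighboring cells are joined. This takes one instance of $\rho$-USEC per pair of cells, or one bichromatic closest pair (BCP) computation in the exact case. These instances have total size $O(n)$. The argument works for every norm.

### 2.3 Some Geometric Results

A semi-algebraic set has *complexity* at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. We use the following standard facts [6].

- Projections and other first-order operations preserve bounded complexity.
- A set of bounded complexity splits into boundedly many smooth cells of bounded complexity. A $k$-dimensional cell projects injectively to $\mathbb{R}^k$.
- The frontier $\overline Z\setminus Z$ has smaller dimension than $Z$.

We also use John's theorem: in fixed dimension, every seminorm is within a constant factor of a Euclidean one. Similarly, a convex set of width $w$ contains a ball of radius $\Omega(w)$.

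A set *crosses* another if it contains some but not all of its points. The next lemma is a form of polynomial partitioning [14, 4, 16].

LEMMA 1. *Fix $d,a,b$ and $\beta>0$. Let $Z\subseteq\mathbb{R}^d$ have dimension at most $a$ and complexity at most $b$. Take a finitely supported probability measure on $Z$, and $r\ge1$. The support can be split into $O(r^{a+\beta})$ parts so that every set of complexity at most $b$ crosses parts of total mass at most $1/r$.*

The second lemma is in the spirit of Yomdin's quantitative Sard theorem [19]. We write $\partial_f$ for the derivative along a vector $f$.

LEMMA 2. *Let $\Sigma\subseteq[-1,1]^d$ be compact and of bounded complexity. Let $\omega,\kappa$ be polynomial maps on $\mathbb{R}^d$ with bounded degrees and boundedly many components, such that $|\kappa|_\infty\le1$ on $\Sigma$. Let $\eta>0$. Suppose that at each point of $\Sigma$,*
$$|\partial_f\omega|_\infty\le\eta\,|\partial_f\kappa|_\infty$$
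*for all $f$ in some $j$-dimensional subspace. Then there is a set $Z\subseteq\Sigma$ of dimension at most $d-j$ such that every point of $\omega(\Sigma)$ is within $O(\eta)$ of $\omega(Z)$. The complexity of $Z$ is bounded independently of $\eta$ and of the coefficients.*

Both lemmas are proved in the appendix.

## 3. DBSCAN UNDER CURVED NORMS

We will prove:

THEOREM 1. *Fix a curved norm in $\mathbb{R}^d$, $d\ge3$, and $\delta>0$. For $0<\rho<1$, the $\rho$-approximate DBSCAN problem on $n$ real points can be solved with high probability in $O(n^{e_d+\delta}\rho^{-\delta})$ expected time.*

THEOREM 2. *Suppose also that the norm is semi-algebraic over $\mathbb{Q}$, as $\ell_p$ is for rational $p$. On $n$ points of $\{1,\dots,U\}^d$, exact DBSCAN, BCP and minimum spanning tree can be solved with high probability in $O(n^{e_d+\delta}U^\delta)$ expected time.*

### 3.1 Hardness

Hopcroft's problem in $\mathbb{R}^k$ asks whether one of $n$ points lies on one of $n$ hyperplanes. Its classical exponent is $2k/(k+1)$ (see [8]), which equals $e_{2k}$.

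THEOREM 3. *For every $k\ge2$, there is a curved norm in $\mathbb{R}^{2k}$ such that Hopcroft's problem in $\mathbb{R}^k$, on rationals of $O(\log n)$ bits, reduces in linear time to $\rho$-approximate DBSCAN with $\rho=n^{-O(1)}$.*

PROOF. As in Erickson's Euclidean reduction [10], we square the incidence equation. For $u,s\in\mathbb{R}^{k-1}$ and $w\in\mathbb{R}$, put
$$g(u,s,w)=1-\tfrac12\left(|u|^2+|s|^2+(w+u\cdot s)^2\right).$$
The graph of $g$ agrees to second order with the Euclidean unit sphere at the north pole. Using a smooth cutoff, replace a small cap of the sphere by this graph, and do the symmetric thing at the south pole. The change is $C^2$-small, so the result is the unit sphere of a curved norm.

After a shear, the points are $(u,v)$ and the hyperplanes are $v+t+u\cdot s=0$. Scale $u,s$ by an inverse polynomial in $n$, and $v,t$ by its square, so that all of them are small. Create the red points $(u,0,v,1-|u|^2/2)$ and the blue points $(0,-s,-t,|s|^2/2)$.

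A red-blue difference lies above the graph of $g$ by exactly $(v+t+u\cdot s)^2/2$. Its norm is therefore $1$ for an incidence, and at least $1+n^{-O(1)}$ otherwise. Following [13], set $\epsilon=MinPts=1$. There is one cluster if an incidence exists, and two otherwise. □

### 3.2 From DBSCAN to a Polynomial Inequality

Let $K(x,y)$ be a polynomial on $\mathbb{R}^d\times\mathbb{R}^d$. Derivatives of $K$ are always taken with respect to $x$.

DEFINITION 3. *Fix constants $D$ and $M$. An* **instance** *consists of a polynomial $K$ of degree at most $D$ with $\partial_dK\equiv1$, a box $\Omega\subseteq[-1,1]^d$, and finite non-empty sets $X\subseteq[-1,1]^d$ and $Y\subseteq\Omega$. For each $x\in X$, the map*
$$J_x(y)=(K,\partial_1K,\dots,\partial_{d-1}K)(x,y)$$
*must satisfy, on $\Omega$,*
$$|J_x(y)|\le M,\qquad |y-y'|/M\le|J_x(y)-J_x(y')|\le M|y-y'|.$$
*We denote by $H\ge1$ a bound on the coefficients of $K(x,\cdot)$ and $\partial_fK(x,\cdot)$, over $x\in X$ and unit vectors $f$.*

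The condition on $J_x$ is a version of the rotational curvature condition of Phong and Stein [18]. Section 5 proves:

LEMMA 3. *Fix $d,D,M$ and $\delta>0$. Given $0<\rho<1$ and an instance with $|X|,|Y|\le n$, there is an algorithm with expected time $O(n^{e_d+\delta}(H/\rho)^\delta)$ that returns either "none" or a pair with $K\le\rho$. If some pair has $K\le0$, it returns a pair with probability at least $1/2$.*

The exponent does not depend on $D$. This allows us to replace the norm by a Taylor polynomial of high degree.

**Proof of Theorem 1.** By Section 2.2, it suffices to solve $O(\rho)$-USEC. We may assume that $\rho$ is small. Put $h=\rho^{\delta/(4d)}$, and write $\bar z$ for the first $d-1$ coordinates of $z$.

*Smooth norms.* Impose a grid of side $h$, and consider the pairs of a red and a blue cell at distance $O(1)$. Each cell is in $O(h^{-d})$ pairs. One distance evaluation finds an answer, or rules the cell pair out, or shows that all its difference vectors are within $O(h)$ of one point of the unit sphere.

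In the last case, rotate the outer normal at that point to the last axis, and translate both cells to the origin. The points now lie in a cube $\Omega$ of side $O(h)$. Having distance at most $1$ is equivalent to
$$x_d-y_d\le g(\bar x-\bar y),$$
where $g$ has bounded derivatives and the eigenvalues of $-\nabla^2g$ are $\Theta(1)$. For a large constant $D$, the degree-$D$ Taylor polynomial $\tilde g$ is within $O(h^{D-1})\le\rho$ of $g$ in the $C^2$ norm on the relevant box. Set
$$K(x,y)=x_d-y_d-\tilde g(\bar x-\bar y)-\rho. \tag{1}$$
Strong concavity makes $\nabla\tilde g$ bi-Lipschitz, and hence $J_x$ too. So this is an instance. Distance at most $1$ implies $K\le0$, and $K\le\rho$ implies distance at most $1+O(\rho)$.

*The $\ell_p$ norms.* For each coordinate $z_i$ of the difference vector, guess either that $|z_i|\le\rho$, or a power of two $t_i\in(\rho,1]$ with $t_i/2<|z_i|\le t_i$. There are $O(\log^d(1/\rho))$ guesses. Use a grid whose side in coordinate $i$ is $\rho$ or $ht_i$, respectively. Each cell is in $O(h^{-d})$ cell pairs compatible with the guess.

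As before, we may assume that $N(z)=1+O(h)$ on a cell pair. After permuting and reflecting the axes, $z_d=\Omega(1)$. Delete the coordinates guessed to be at most $\rho$, which changes distances by $O(\rho)$. The sphere is then the graph of
$$g=(1-S)^{1/p},\qquad S=\sum_{i<d}|z_i|^p,\qquad 1-S=\Omega(1).$$
In the variables $z_i/t_i$, the derivatives of $g$ of each fixed order are bounded, and the box has side $O(h)$. So the Taylor polynomial has $C^2$ error $O(h^{D-1})$.

Now pass to the variables $v_i=t_i^{p/2-1}z_i$. Here $\nabla S=O(1)$, and $\nabla^2S$ is diagonal with entries $\Theta(1)$. The matrix $-\nabla^2g$ is a combination of $\nabla^2S$ and $\nabla S\,\nabla S^{T}$ with positive coefficients $\Theta(1)$, so its eigenvalues are $\Theta(1)$. The $C^2$ error becomes $O(h^{D-1}\rho^{-p})$, which is at most $\rho$ for large $D$.

Restore each deleted coordinate as a variable $v_i$ that is zero at all points, and subtract $v_i^2$ from $\tilde g$. After translating the cells to the origin, (1) is again an instance, with $H=\rho^{-O(1)}$.

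In both cases, apply Lemma 3 with a sufficiently small $\delta$ to every cell pair, and repeat $O(\log n)$ times. □

**Proof of Theorem 2.** The difference of two distances is a root of a non-zero integer polynomial of bounded degree with coefficients $U^{O(1)}$. Hence distinct positive distances differ by a factor of at least $1+4\rho$, for some $\rho=U^{-O(1)}$.

For BCP, first detect coinciding points. Then use binary search over the radii $(1+\rho)^i$ to find two consecutive radii at which $\rho$-USEC returns "none" and a pair, respectively. That pair is within a factor $(1+\rho)^2$ of optimal, so it is optimal. This takes $O(\log U)$ calls, each amplified by $O(\log(nU))$ repetitions. Exact DBSCAN follows from Section 2.2.

For the spanning tree we use well-separated pairs [7]. From $O(\log U)$ grids, choose cell pairs whose distance exceeds both diameters, so that every two distinct points are separated by some chosen pair and every point is in $O(\log U)$ of them. Compute a BCP edge for each cell pair. By induction on distance, any two points are connected through such edges no longer than their own distance. So these edges contain a minimum spanning tree. □

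## 4. A RECTANGLE LEMMA

### 4.1 Definitions

Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $D$, and let $R=\dim\mathcal P$. Given a parameter $0<\zeta\le1$ and a set $B\subseteq Y$, define a norm on $\mathcal P$ by
$$\|\varphi\|_B=\max\Big\{\max_{y\in B}|\varphi(y)|,\ \ \zeta\cdot(\text{largest absolute coefficient of }\varphi)\Big\}.$$
Put $\Delta=\max_{X\times Y}|K|$.

DEFINITION 4. *A rectangle $A\times B\subseteq X\times Y$ is* **$t$-thin** *if $|K|\le t\Delta$ on $A\times B$, or if $\|\varphi\|_B\le t\|\varphi\|_Y$ for some non-zero $\varphi\in\mathcal P$.*

Every rectangle is $1$-thin, and thinness passes to sub-rectangles. A recursive algorithm makes progress either by reducing the number of points or by moving to a very thin rectangle. The next lemma shows that one of the two is always affordable.

LEMMA 4. *For all $d,D,M$, $0<\alpha<1$ and $T\ge1$, there is $0<\tau<1$ with the following property. Take an instance with $K\ge0$ on $X\times Y$ and $\zeta H\le\tau\Delta$. Call $(x,y)$ a* **contact** *if $K(x,y)\le\tau\Delta$. Let $\mu,\nu,\lambda$ be probability measures on $X$, on $Y$, and on the contacts. Then there are $s,t\in[\tau,1]$ and a $t$-thin rectangle with*
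$$\lambda(A\times B)\ \ge\ T\,t^\alpha s^{e_d+\alpha}\Big(1+\frac{\mu(A)}s\Big)\Big(1+\frac{\nu(B)}s\Big). \tag{2}$$

The last two factors count the subproblems that result from splitting $A$ and $B$ into groups of relative size $s$.

The proof occupies the rest of this section. Average $\mu$ and $\nu$ with the marginals of $\lambda$. At the price of a factor $4$ in $T$, we may then assume that they dominate half of those marginals.

Suppose that the lemma fails, and take a sequence of counterexamples with $\tau\to0$. We pass to subsequences freely. The notation $o(1)$ refers to this sequence and is uniform over the points. Positive constants $c,C$ do not depend on the position in the sequence. All claims concern sufficiently late instances. Put $\beta=\alpha/2$.

Taking $s=1$ in (2) shows:

> (★) No subsequence has $o(1)$-thin rectangles whose $\lambda$-mass is bounded away from zero.

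### 4.2 Counting the Normal Directions

In each instance, fix a Euclidean norm $|\varphi|$ on $\mathcal P$ within a constant factor of $\|\varphi\|_Y$. Represent $y\in Y$ by the vector $\hat y$ with $\varphi(y)=\langle\varphi,\hat y\rangle$. Then $c\le|\hat y|\le C$, where the lower bound comes from $\varphi=1$.

A *piece* is a choice, along a subsequence, of sets $E$ in the support of $\lambda$ with $\lambda(E)$ bounded away from zero. Write $E(x)=\{y:(x,y)\in E\}$ for the *neighbors* of $x$. Points without neighbors are ignored from now on.

A piece has *rank at most $m$* if, for every $x$, the vectors $\hat y$ with $y\in E(x)$ lie within $o(1)$ of an $m$-dimensional subspace. Fix a piece whose rank $m$ is the least among all pieces. Then $1\le m\le R$.

For each $x$, define two seminorms on $\mathbb{R}^d$:
$$|f|_x=\max_{y\in E(x)}|\partial_fK(x,y)|,\qquad \|f\|_x=\|\partial_fK(x,\cdot)\|_Y+\Delta|f|.$$
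They satisfy $|f|_x\le\|f\|_x\le C|f|$. The $i$-th *singular value* of a seminorm is the minimum, over subspaces of codimension $i-1$, of its maximum on their unit vectors. Let $\sigma_i'(x)\le\sigma_i(x)$ be the singular values of the two seminorms. We have $\sigma_i(x)\ge\Delta$. Also $\sigma_1'(x)\ge1$, because $\partial_dK=1$.

LEMMA 5. *We can discard some points $x$, keeping a piece, so that the following hold for some $j\in\{1,\dots,d\}$ and all remaining $x$:*

1. *$\|K(x,\cdot)\|_Y\ge c\Delta$.*
2. *There is a $j$-dimensional subspace $W_x$ on which $\|\partial_fK(x,\cdot)\|_Y\le C|f|_x$.*
3. *If $j<d$, then $\sigma'_{j+1}(x)=o(\sigma_{j+1}(x))$.*

PROOF. Draw $(x,y)$ from $\lambda$ conditioned on $E$. Consider the $d$ ratios $\sigma_i'(x)/\sigma_i(x)$, together with $\max_YK(x,\cdot)/\Delta$. Along a subsequence, their joint distribution on $[0,1]^{d+1}$ converges weakly.

In the limit, the first ratio is positive. The last quantity is almost surely positive by (★). So for some $j\ge1$ and $c>0$, the following event has positive limiting probability: the last quantity and the first $j$ ratios exceed $c$, and ratio $j+1$ is zero if $j<d$. Keep the points $x$ that satisfy this, with zero replaced by a threshold that tends to zero slowly enough. This gives Statements 1 and 3.

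Replace both seminorms by equivalent Euclidean ones, and let $W_x$ be spanned by the top $j$ axes of the smaller one. On $W_x$, the smaller seminorm scales volume by $\Theta(\sigma_1'\cdots\sigma_j')$. The larger scales it by $O(\sigma_1\cdots\sigma_j)$. These products are comparable, and one seminorm dominates the other. Hence the two are comparable on $W_x$. □

### 4.3 Cutting $X$

We now show that $X$ behaves like a set of dimension $a=\max\{1,d-j\}$.

LEMMA 6. *There is $c_0>0$ such that, for every fixed integer $l\ge1$, all late instances have a $t$-thin rectangle $A\times B$, with $t\le1$ and $u=\mu(A)$, satisfying*
$$\lambda(E\cap(A\times B))\ge c_0u,\qquad u\ge c_02^l\,t^\beta\,\nu(B)^{a+\beta}.$$
*For fixed $l$, both $u$ and $t$ are bounded away from zero.*

PROOF. Fix an integer $L>m$ with $(a+\beta)(1-m/L)\ge a+\beta/2$.

**Labels.** For every $\xi>0$ there is $\eta_0>0$ with the following property. However one assigns an $(m-1)$-dimensional subspace to each $x$, the pairs $(x,y)\in E$ with $\hat y$ within $\eta_0$ of that subspace have mass at most $\xi$. Otherwise a diagonal subsequence would give a piece of rank at most $m-1$.

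Draw $x$ from the marginal of $\lambda$ conditioned on $E$. Then draw $L$ neighbors independently from the conditional distribution. Take $\xi$ small and apply a union bound. With probability at least $1/2$, each of the $L$ vectors is farther than $\eta_0$ from the span of any $m-1$ others. Call such a tuple *general*.

Let $\eta>0$ be a small constant, to be chosen last. In this proof, $c$ and $C$ are independent of $\eta$, of $l$, and of the parameters $r_k,\theta_k$ below.

Cover the vectors $\hat y$ by a grid of side $\eta$. By pigeonholing, there are grid cubes $Q_1,\dots,Q_L$ that contain a general tuple and receive the random tuple with probability bounded away from zero. Put
$$E_i(x)=\{y\in E(x):\hat y\in Q_i\},$$
the neighbors with *label* $i$.

With probability bounded away from zero over $x$, all $L$ labels have conditional probability bounded away from zero. Among these points, discard those for which $\lambda(\{x\}\times E(x))/\mu(x)$ is below a sufficiently small constant. We obtain a set $X_0$ and a constant $c_0>0$, which depends on $\eta$, such that
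$$\mu(X_0)\ge c_0,\qquad\lambda(\{x\}\times E_i(x))\ge c_0\mu(x)\quad\text{for all }x\in X_0\text{ and all }i. \tag{3}$$

Let $y_1,\dots,y_m$ be neighbors of $x$ with distinct labels. For small $\eta$, the matrix of their vectors has least singular value at least $c$. Since the piece has rank $m$, the vector of any neighbor of $x$ is within $o(1)$ of a combination of them with bounded coefficients. Thus
$$|\varphi(y)|\le C\max_{i\le m}|\varphi(y_i)|+o(1)|\varphi|\qquad(y\in E(x),\ \varphi\in\mathcal P). \tag{4}$$

**States.** For non-empty $S\subseteq X_0$, put $B_i(S)=\bigcup_{x\in S}E_i(x)$. A *state* is a pair $(S,t)$ with $0<t\le1$ such that $K\le t\Delta$ on $S\times B_i(S)$ for every $i$. Its *value* is
$$\frac{\mu(S)}{t^\beta\prod_{i=1}^L\nu(B_i(S))^{(a+\beta)/L}}.$$
The state $(X_0,1)$ has value at least $c_0$. We describe a round that doubles the value, and reduces $\mu(S)$ and $t$ by at most constant factors. After $l$ rounds, take $A=S$, and take for $B$ the set $B_i(S)$ of least $\nu$-mass. The lemma then follows from (3). Since $l$ is fixed, $t$ stays bounded away from zero, so $o(1)/t=o(1)$ in every round.

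**Coordinates for a Round.** Fix $y_i^*\in B_i(S)$ for each $i$. Consider the polynomials in $x$
$$\frac{K(x,y)-K(x,y_i^*)}{t\Delta}\qquad(1\le i\le L,\ y\in B_i(S)).$$
Choose among them a basis of maximum volume for their span, and pad it with zeros to get a map $\omega:\mathbb{R}^d\to\mathbb{R}^R$. Then $|\omega|_\infty\le1$ on $S$. By Cramer's rule, every polynomial in the list has coefficients in $[-1,1]$ in this basis. Hence for $y,y'\in B_i(S)$ there is a linear function $\psi$ of norm at most $C$ with
$$K(x,y)-K(x,y')=t\Delta\,\psi(\omega(x)). \tag{5}$$
Since $K\ge0$, for $x\in S$ we have
$$\psi(\omega(x))\le\tau/t\ \text{ if }y\in E_i(x),\qquad\psi(\omega(x))\ge-\tau/t\ \text{ if }y'\in E_i(x). \tag{6}$$

Let $\kappa(x)=(K(x,y_i^*)/(t\Delta))_{i\le L}$. Take $x\in S$ and $f\in W_x$, and put $\varphi=\partial_fK(x,\cdot)$. Within one label, the values of $\varphi$ differ by at most $C\eta|\varphi|$. Lemma 5(2) and (4) therefore give
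$$|\varphi|\le C\max_i|\varphi(y_i^*)|+(C\eta+o(1))|\varphi|.$$
For small $\eta$, the last term can be absorbed on the left. It follows that
$$|\partial_f\omega(x)|_\infty\le C\eta\,|\partial_f\kappa(x)|_\infty. \tag{7}$$

Let $\Sigma$ be the set of all $x\in[-1,1]^d$ at which $|\kappa|_\infty\le1$ and (7) holds on some $j$-dimensional subspace. It is compact, has bounded complexity, and contains $S$. Lemma 2 gives a set $Z$ of dimension at most $a$, and for each $x\in S$ a point $z(x)\in Z$ with
$$|\omega(x)-\omega(z(x))|\le C\eta. \tag{8}$$

**The Stages of a Round.** We use constants $\theta_0\gg\theta_1\gg\dots\gg\theta_R\gg\eta$. The round runs through stages $k=R,R-1,\dots,0$ until it finds a new state. At stage $k$ we have a set $S_k\subseteq S$ with $\mu(S_k)\ge b_k\mu(S)$, such that $\omega(S_k)$ lies within $\theta_k$ of a $k$-flat $F_k$. Initially $S_R=S$ and $b_R=1$.

Let $k\ge1$. For $y\in B_i(S_k)$, project the set $\{\omega(x):x\in S_k,\ y\in E_i(x)\}$ orthogonally to $F_k$. Call $(i,y)$ *narrow* if the projection lies within $\theta_{k-1}/4$ of a hyperplane of $F_k$. Otherwise call it *wide*.

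For a wide pair, the convex hull of the projection contains a cube of a fixed grid of side $c\theta_{k-1}$ in $F_k$. At most $C\theta_{k-1}^{-R}$ cubes can occur. A label $i$ is *wide at $x$* if $(i,y)$ is wide for some $y\in E_i(x)$.

*Case 1: At least half the mass of $S_k$ has $m$ or more wide labels.* For each such point, record $m$ wide labels. For each of those labels, choose a wide neighbor and record its cube. Some set $S'$ of mass at least $c\theta_{k-1}^{mR}\mu(S_k)$ has a common record.

Take $x,x'\in S'$, and let $y,y'$ be their chosen neighbors for one recorded label. By (6), the function $\psi$ of (5) is at most $C\theta_k$ on one convex hull and at least $-C\theta_k$ on the other. So $|\psi|\le C\theta_k$ on the common cube. As $\psi$ is linear and $\omega(S_k)$ is bounded, $|\psi|\le C\theta_k/\theta_{k-1}$ on $\omega(S_k)$.

Since $K(x',y')\le\tau\Delta$, we get $K(x',y)\le C(\theta_k/\theta_{k-1})t\Delta$. This holds for $m$ neighbors $y$ of $x$ with distinct labels. Apply (4) to $\varphi=K(x',\cdot)$, for which $|\varphi|\le C\Delta$. The bound extends to all neighbors of $x$, with a larger $C$.

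Thus $(S',Ct\theta_k/\theta_{k-1})$ is a state. The value is multiplied by at least
$$c\,b_k\,\theta_{k-1}^{mR}\,(\theta_{k-1}/\theta_k)^\beta. \tag{9}$$

*Case 2: Otherwise.* Some $S'\subseteq S_k$ of mass at least $2^{-L-1}\mu(S_k)$ has a common set $I$ of wide labels, with $|I|<m$.

Every pair $(i,y)$ with $i\notin I$ and $y\in B_i(S')$ is narrow. Its *range* is the set of $z\in Z$ such that the projection of $\omega(z)$ is within $\theta_{k-1}/2$ of its hyperplane. By (8), the range contains $z(x)$ whenever $x\in S'$ and $y\in E_i(x)$. Give the range weight $\nu(y)/\nu(B_i(S))$. The total weight is at most $L$.

Apply Lemma 1 to the points $z(x)$, $x\in S'$, weighted by $\mu$, with a parameter $r_k\ge4L$. By Markov's inequality, there is a part $S''$ that is crossed by ranges of total weight at most $4L/r_k$, and has
$$\mu(S'')\ge b_{k-1}\mu(S),\qquad\text{where }b_{k-1}=c\,b_k\,r_k^{-a-\beta/4}.$$

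If some range contains this part, then (8) puts $\omega(S'')$ within $\theta_{k-1}$ of a $(k-1)$-flat. We continue with $S_{k-1}=S''$.

Otherwise, every range that meets the part crosses it. Hence $\nu(B_i(S''))\le(4L/r_k)\,\nu(B_i(S))$ for all $i\notin I$. By the choice of $L$, passing to the state $(S'',t)$ multiplies the value by at least
$$b_{k-1}(r_k/4L)^{a+\beta/2}\ge c\,b_k\,r_k^{\beta/4}. \tag{10}$$

*Stage 0.* Now $\omega(S_0)$ has diameter at most $2\theta_0$. Take $x,x'\in S_0$, $y\in E_i(x)$ and $y'\in E_i(x')$. By (6), $\psi(\omega(x'))\le C\theta_0$, so $K(x',y)\le C\theta_0t\Delta$. Passing to the state $(S_0,C\theta_0t)$ multiplies the value by at least
$$c\,b_0\,\theta_0^{-\beta}. \tag{11}$$

**Choosing the Constants.** Choose $r_R,\dots,r_1$, in this order, to make (10) at least $2$. This fixes all the $b_k$. Choose $\theta_0$ to make (11) at least $2$. Then choose $\theta_1,\dots,\theta_R$ to make (9) at least $2$. Finally choose $\eta$, which determines $c_0$. None of these choices depends on $l$. □

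### 4.4 Cutting $Y$

Next we show that $Y$ behaves like a set of dimension $j$. This is where curvature is used.

LEMMA 7. *Suppose $j<d$. Take rectangles $A\times B$ with $\lambda_1=\lambda(E\cap(A\times B))$ bounded away from zero, and a bounded parameter $r\ge1$. All late instances have $A'\subseteq A$, $B'\subseteq B$ and $w\ge c\,r^{-j-\beta}$ with*
$$\lambda(A'\times B')\ge w\lambda_1,\qquad\mu(A')\le8\mu(A)/r,\qquad\nu(B')\le4w\,\nu(B).$$
*Here $c$ depends only on $d,D,\beta$.*

PROOF. Let $\mu'$ be $\mu$ conditioned on $A$. Let $\nu'$ be the $Y$-marginal of $\lambda$ conditioned on $E\cap(A\times B)$.

**Tubes.** For $x\in A$, let $G_x$ be a subspace of codimension $j$ that attains $\sigma'_{j+1}(x)$. Put $h_x=\sigma'_{j+1}(x)+\tau\Delta$. By Lemma 5(3), $h_x=o(\sigma_{j+1}(x))$, and in particular $h_x=o(1)$. All neighbors of $x$ lie in the *tube*
$$\Theta_x=\{y\in\Omega:\ |K(x,y)|\le h_x,\ \ |\partial_fK(x,y)|\le h_x\text{ for all unit }f\in G_x\},$$
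which has bounded complexity.

On the tube, $\nabla_xK$ is bounded, has last coordinate $1$, and is within $h_x$ of the $j$-dimensional space $G_x^\perp$. So $J_x(\Theta_x)$ lies within $Ch_x$ of a $(j-1)$-flat. Because $J_x$ is bi-Lipschitz, the part of $\Theta_x$ in any ball of radius $\Lambda h_x$, $\Lambda\ge1$, can be covered by $C\Lambda^{j-1}$ balls of radius $Ch_x$.

**Tubes Are Light.** Fix $\Lambda\ge1$, and let $B_x$ be the set of points of $Y$ within $\Lambda h_x$ of $\Theta_x$. By the definition of $\sigma_{j+1}$, some unit $f\in G_x$ has $\|f\|_x\ge\sigma_{j+1}(x)$. By Lemma 5(1), one of the polynomials $\partial_fK(x,\cdot)$ and $K(x,\cdot)$ therefore has $Y$-norm at least $c\sigma_{j+1}(x)$.

Both polynomials have $B_x$-norm at most $C\Lambda h_x$, because $J_x$ is Lipschitz and $\zeta H\le h_x$. So $X\times B_x$ is $o(1)$-thin. By (★), $\max_x\nu'(B_x)=o(1)$.

**Projection.** Let $\pi$ be a $j\times d$ matrix with independent entries uniform in $[-1,1]$. For any $v\ne0$ and $h>0$, we have $\Pr[|\pi v|\le h]\le C(h/|v|)^j$.

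Take $y\in Y\setminus B_x$. Divide $\Theta_x$ into shells at distance about $2^i\Lambda h_x$ from $y$, and cover each shell as above. This gives
$$\Pr[\pi y\in\pi\Theta_x]\le\sum_{i\ge0}C(2^i\Lambda)^{j-1}(2^i\Lambda)^{-j}\le C/\Lambda.$$
Since $\Lambda$ can be any constant, in late instances we can fix $\pi$ with
$$(\mu'\times\nu')\{(x,y):\pi y\in\pi\Theta_x\}\le1/r.$$

**Partition.** Apply Lemma 1 in $\mathbb{R}^j$ to the image of $\nu'$. For a part $B'$, let $A'$ consist of the $x\in A$ for which $\pi\Theta_x$ meets $\pi B'$. Choose a part at random, with probability $w=\nu'(B')$.

A projected tube that meets a part either crosses it or contains it. So the expectation of $\mu'(A')$ is at most $2/r$. The expectation of $\nu(B')/w$ is at most $\nu(B)$. For small $c$, we have $w<cr^{-j-\beta}$ with probability at most $1/4$. By Markov's inequality, some part satisfies the three required bounds on $w$, $\mu(A')$ and $\nu(B')$.

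Finally, every pair of $E\cap(A\times B')$ lies in $A'\times B'$. Hence $\lambda(A'\times B')\ge w\lambda_1$. □

### 4.5 Balancing the Two Cuts

We complete the proof of Lemma 4 by finding a rectangle that satisfies (2).

*Case 1: $j=1$.* Apply Lemma 7 to the whole piece, with $t=1$ and $s=1/r$. The left side of (2) is at least $cw$. Since $w\ge cr^{-1-\beta}$ and $e_d\ge1$, the right side is at most $CTw\,r^{\beta-\alpha}$. A large constant $r$ gives (2).

In the other cases, start with the rectangle of Lemma 6. For large $l$, its second inequality implies
$$\nu(B)\le u^{1/a}(ut)^{-\beta}. \tag{12}$$
Its first inequality gives $\nu(B)\ge c_0u/2$. Substituting this into the second yields $u^{a-1+\beta}t^\beta\le C2^{-l}$. So we can make $ut$ as small as we like by choosing $l$.

*Case 2: $a=1$.* Take $s=u$. By (12), the right side of (2) is at most $4Tu(ut)^{\alpha-\beta}$. This is below $c_0u$ for large $l$.

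*Case 3: $j\ge2$ and $a=d-j\ge2$.* Apply Lemma 7 with
$$r=u^{-\frac{a-1}{a(j-1)}}\in[1,1/u],$$
and take $s=u/r$. Then $\mu(A')\le8s$. Since $u^{1/a-1}=r^{j-1}$, inequality (12) and the lower bound on $w$ give
$$1+\nu(B')/s\le Cw\,r^j(ut)^{-\beta}.$$
Direct substitution shows that $s^{e}r^j=u$ for
$$e=\frac{2aj-a-j}{aj-1}=2-\frac{d-2}{aj-1}\le e_d.$$
As $s\le u$, the right side of (2) for $A'\times B'$ is at most $CTwu(ut)^{\alpha-\beta}$. The left side is at least $c_0wu$. So (2) holds for large $l$.

In every case, $s$ and $t$ are bounded away from zero along the sequence, so they eventually exceed $\tau$. This contradicts the choice of the sequence and proves Lemma 4. □

## 5. SOLVING THE POLYNOMIAL PROBLEM

We now prove Lemma 3. Linear programming duality converts Lemma 4 into a fractional cover by rectangles, as in communication complexity [15]. We sample from that cover and recurse.

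Fix a small $\alpha$, then a large constant $\Gamma$, and then a much larger $T$. Take $\tau$ from Lemma 4, and set $\zeta=\tau\rho/H$. In this section, $C$ does not depend on $\Gamma$ or $T$.

**Potential.** The unit ball dual to $\|\cdot\|_B$ is the symmetric convex hull of the evaluations at points of $B$ and of $\zeta$ times the coefficient functionals. Let $V(B)$ be its volume, and define
$$\Phi(A,B)=V(B)\Big(\zeta+\max_{x\in A}\|K(x,\cdot)\|_B\Big).$$
Both factors are monotone under inclusion, and $\zeta^{R+1}/C\le\Phi\le C$.

If $\zeta H\le t\Delta$, then a $t$-thin rectangle has $\Phi(A,B)\le Ct\,\Phi(X,Y)$. Indeed, the first kind of thinness shrinks the second factor. The second kind confines the dual ball to a central slab of relative width $t$, which holds at most an $Rt$ fraction of the volume.

We can compute a constant-factor description of $\|\cdot\|_B$ in linear time. Repeatedly pick the generator of the dual ball that is farthest from the span of those already picked. Every generator then has coefficients at most $2^R$ in the resulting basis. This also estimates $\Phi(A,B)$ within a constant factor.

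**Algorithm.** On sets $X,Y$, with $n=\max\{|X|,|Y|\}$, do the following.

1. If $n\le2/\tau$, use brute force. Otherwise test one pair, and return it if $K\le\rho$. From now on $\Delta>\rho$, so $\Delta=\max_x\|K(x,\cdot)\|_Y$.

2. Using grids in the basis above, split $X$ and $Y$ into a constant number of classes. Within a class, require
$$\|K(x,\cdot)-K(x',\cdot)\|_Y\le\tau\Delta/8,\qquad|\varphi(y)-\varphi(y')|\le\tau\|\varphi\|_Y/8\quad(\varphi\in\mathcal P).$$
Pick one representative from each class. If two representatives have $K\le\rho$, return them. Otherwise the representatives form an instance to which Lemma 4 applies.

3. A *move* is a triple $(A,B,s)$, where $A,B$ are unions of classes and $s\in[\tau/2,1]$ is a power of two. Its *cost* is
$$\Big(\frac{\Phi(A,B)}{\Phi(X,Y)}\Big)^\alpha s^{e_d+\alpha}\Big(1+\frac{|A|}{s|X|}\Big)\Big(1+\frac{|B|}{s|Y|}\Big).$$
Give non-negative weights to the moves of cost at most $C/T$. Each contact between representatives must be covered with total weight at least $1$, and the total weighted cost must be at most $C/T$.

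4. Select each move independently with probability $\min\{1,\Gamma\cdot\text{weight}\}$. For a selected move, split $A$ and $B$ into groups of at most $\lceil s|X|\rceil$ and $\lceil s|Y|\rceil$ points, using as few groups as possible. Recurse on all pairs of groups. Return any pair found, or else "none".

**Feasibility of Step 3.** Let $\mu,\nu$ weight the representatives in proportion to their class sizes. For any distribution $\lambda$ on their contacts, Lemma 4 gives a $t$-thin rectangle with $t\ge\tau$. By Step 2, the union of the corresponding classes is $2t$-thin in $X\times Y$. So some move has cost at most $(C/T)\lambda(A\times B)$.

By linear programming duality, the required weights exist. The program has constant size, and using estimates of $\Phi$ only changes $C$. A call therefore takes $O(n)$ time, excluding its recursive calls.

**Time Analysis.** Give a call the potential $\Pi=n^{e_d+\alpha}\Phi(X,Y)^\alpha$. A move creates groups of size at most $2sn$. The calls it creates thus have total potential at most $8\Pi$ times its cost.

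For large $T$, every child has potential at most $\Pi/2$, and the expected total over all children is also at most $\Pi/2$. The work in a call is $O(\Pi\,\zeta^{-(R+1)\alpha})$. Summing over the levels, the expected time is
$$O\big(n^{e_d+\alpha}(H/\rho)^{(R+1)\alpha}\big).$$
The recursion depth is at most $C\log(nH/\rho)+O(1)$.

**Correctness.** Every returned pair has been tested. Suppose that a call contains a pair with $K\le0$ and does not return in Step 1 or 2.

Replacing points by representatives changes $K$ by at most $\tau\Delta/4$. The maximum of $K$ over the representatives is thus at least $\Delta/2$, and the representatives of our pair form a contact. So some child contains the pair with probability at least $1-\exp(-\Gamma)$.

For large $\Gamma$, the depth bound shows that the whole recursion succeeds with probability $\Omega((nH/\rho)^{-\alpha})$. Repeat it $O((nH/\rho)^\alpha)$ times, and take $\alpha\le\delta/(R+2)$. This proves Lemma 3, and with it Theorems 1 and 2. □

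## 6. CONCLUSIONS

Almost-linear DBSCAN in three dimensions does not depend on the Euclidean distance formula. It holds for every $\ell_p$ norm and every smooth norm of positive curvature. In higher dimensions, curvature makes the two colors of USEC share $d$ dimensions between them. For even $d$, the resulting exponent matches the classical exponent of a Hopcroft problem that one such norm encodes.

The results have limits. The algorithm is Monte Carlo, and its exact version pays a factor $U^\delta$ for the coordinate range. Its constants come from a compactness argument, so we make no claim of practicality. Theorem 3 concerns one norm in each even dimension, and particular norms may be easier. We leave open exact algorithms with these exponents for arbitrary real coordinates, norms with curved edges, and the optimality of $e_d$ for odd $d\ge5$.

## APPENDIX

### Proof of Lemma 1

We use induction on $a$. For $a=0$, the set $Z$ has $O(1)$ points, and singletons suffice. For $a\ge1$, split $Z$ into cells and project each injectively. This reduces the problem to $Z=\mathbb{R}^a$, with a larger complexity bound.

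For any $G$, polynomial partitioning [14] gives a non-zero polynomial of degree at most $G$ whose zero set cuts $\mathbb{R}^a$ into $O(G^a)$ open connected regions, each of mass $O(G^{-a})$. A hypersurface of bounded degree meets $O(G^{a-1})$ of these regions [5].

The boundary of a set of bounded complexity lies in such a hypersurface. So the regions that the set crosses have total mass at most $C/G$, with $C$ independent of $G$.

Partition each region recursively with parameter $2Cr/G$, using a single part when the parameter is at most $1$. Partition the points on the zero set by the induction hypothesis, with parameter $2r$. Each of the two contributes crossed mass at most $1/(2r)$. The number of parts satisfies
$$F(r)\le CG^aF(2Cr/G)+O_G(r^{a-1+\beta}).$$
For a large constant $G$, this gives $F(r)=O(r^{a+\beta})$. □

### Proof of Lemma 2

Append the coordinate functions $x_1,\dots,x_d$ to $\kappa$. This preserves the hypotheses and makes the derivative of $\kappa$ injective. Put $\tilde\omega=\omega/(2d\eta)$.

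Suppose that $k=\dim\Sigma>d-j$. Split $\Sigma$ into boundedly many smooth cells. Arrange that, on each $k$-dimensional cell, one fixed $k$-tuple of components of $(\tilde\omega,\kappa)$ has the largest absolute Jacobian on the tangent space. This tuple is a local coordinate system. By Cramer's rule, every component of $(\tilde\omega,\kappa)$ has partial derivatives in $[-1,1]$ in these coordinates.

The tuple contains a component of $\kappa$. To see this, note that the tangent space meets the given $j$-dimensional subspace in some $f\ne0$. If the tuple came from $\tilde\omega$ alone, we would have
$$|\partial_f\kappa|_\infty\le k\,|\partial_f\tilde\omega|_\infty\le\tfrac12|\partial_f\kappa|_\infty,$$
which is impossible.

From any point of the cell, move so that this component increases at unit speed while the other $k-1$ coordinates stay fixed. Since $|\kappa|_\infty\le1$, the motion lasts for time at most $2$. Its speed in $\mathbb{R}^d$ is bounded, so it converges to a point of the frontier of the cell. That point is in $\Sigma$, and each component of $\omega$ has changed by at most $4d\eta$.

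Replace $\Sigma$ by the closure of the union of these frontiers and the cells of dimension less than $k$. The new set satisfies the hypotheses and has smaller dimension. Its complexity is bounded regardless of the coefficients. After at most $d$ repetitions we obtain $Z$. □
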